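# REGULARITY OF COMPOSITE MULTIFUNCTIONS WITH EXCEPTIONAL SETS: A SHARP SMALL-GAIN CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tron and Han proved that $H_p(x)=T(T_1(x),T_2(x,p))$ is semiregular, and its epigraphical mapping metrically regular, when four regularity and Lipschitz conditions hold on a whole neighborhood with moduli satisfying $\lambda m\gamma l<1$. For closed-graph mappings on complete metric spaces with a Banach target, we make three of these conditions pointwise and allow all four to fail on an exceptional set. This set must be $F_\sigma$ with empty interior in the graph, and its values must be avoidable by curves at the cost of a factor $c$ in length. For constant moduli, the conclusions hold with modulus $cm\lambda/(1-c\lambda m\gamma l)$ whenever $c\lambda m\gamma l<1$. The threshold and the modulus are optimal for every $c\ge1$, already for a planar target. An $F_\sigma$ set of exceptional values always preserves the classical modulus exactly when one can take $c=1$. The theorem fails for $G_\delta$ exceptional sets, even if their values have Hausdorff dimension zero.

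**Key words:** *generalized equation, metric regularity, semiregularity, composite multifunction, removable set, implicit set-valued mapping*

**Mathematics Subject Classification:** *49J52, 49J53, 90C31*

## 1 Introduction

Constraint systems, optimality conditions and equilibrium problems can be written as generalized equations $z\in H(x)$. Metric regularity of $H$ bounds the distance to the solution set by the residual. Since $H$ is usually assembled from simpler mappings, one wants to deduce such a bound from properties of its components.

Results of this kind descend from the theorems of Lyusternik, Graves and Milyutin; see [10]. Sums of two multifunctions were treated by Ngai, Tron and Théra [14] and by Cibulka, Fabian and Kruger [2]. Compositions were treated by Durea and Strugariu [4, 5] and by Durea, Huynh, Nguyen and Strugariu [3]. Tron and Han [16, Theorem 3.6] considered

$$H_p(x)=T(T_1(x),T_2(x,p)).$$

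Besides closedness and lower semicontinuity, they assume that, around the reference point, $T_1$ is metrically regular with modulus $m$, $T_2(\cdot,p)$ is Lipschitz-like with modulus $l$, and $T$ is metrically regular in its first variable and Lipschitz-like in its second, with moduli $\lambda$ and $\gamma$. If $q:=\lambda m\gamma l<1$, they obtain metric regularity of an associated epigraphical mapping and semiregularity of $H_{\bar p}$, both with modulus $m\lambda/(1-q)$.

Later perturbation theorems cover incomplete spaces [1] and directional or orbital regularity [6]. To our knowledge, none of these results yields regularity across a set on which its hypotheses fail. Qualitative results of that type are known for smooth maps. For example, a $C^1$ map $\mathbb R^n\to\mathbb R^n$, $n\ge2$, with countably many critical points is open [13].

Our goal is a composition theorem that allows such singularities and determines their exact cost. The hypotheses may fail on an $F_\sigma$ subset of the graph with empty interior. This subset may be dense and may contain the reference point. If its values can be avoided at the cost of a factor $c$ in length, the condition and the modulus become

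$$cq<1,\qquad \tau=\frac{c\,m\lambda}{1-cq}.\tag{1.1}$$

We have $c=1$, and thus lose nothing, if the exceptional values form an $\mathcal H^{n-1}$-null set in $\mathbb R^n$ or a $\sigma$-compact set in an infinite-dimensional Banach space. For $c>1$, one might expect detours merely to multiply the classical modulus by $c$. Theorem 5.5 shows that they also lower the threshold from $1$ to $1/c$, and that (1.1) is exact.

Several ingredients are borrowed. The one-step estimate in Theorem 3.4 is the Lyusternik step of [3, 5, 16]. Lemma 3.2 is a form of the criterion of Fabian and Preiss [8] and Ioffe [9], which already handles constant moduli without exceptional points. The category argument follows the pattern of the proof of the Looman–Menchoff theorem [15]. Sets with $c=1$ are the metrically removable sets studied by Kalmykov, Kovalev and Rajala [11]. Related exceptional sets for Lipschitz functions appear in [12].

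Section 2 fixes the terminology. Section 3 proves the main theorem, and Section 4 applies it to solution mappings. Section 5 contains the optimality results.

## 2 Preliminaries

Throughout, $Z\ne\{0\}$ is a Banach space, $B(x,r)$ is an open ball, and $d(x,\emptyset)=+\infty$. If $W$ is a metric space, then $W\times Z$ carries the maximum metric and $\pi$ denotes its projection onto $Z$.

**Definition 2.1.** Let $F$ be a multifunction between metric spaces. Its *semiregularity rate* at $(x,y)\in\operatorname{gph}F$ is

$$\operatorname{sr}F(x,y):=\limsup_{y'\to y,\ y'\ne y}\frac{d(x,F^{-1}(y'))}{d(y,y')},$$

with value $0$ if $y$ is isolated. The mapping is *semiregular* at $(x,y)$ if this rate is finite.

Let $X,Y_1,Y_2$ be complete metric spaces and let $P$ be a topological space. Consider $T_1:X\rightrightarrows Y_1$, $T_2:X\times P\rightrightarrows Y_2$ and $T:Y_1\times Y_2\rightrightarrows Z$. We always assume that $T_1$, $T$ and the mappings $T_2(\cdot,p)$ under consideration have closed graphs.

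Fix $\alpha,\beta>0$ and give $W=X\times Y_1\times Y_2$ the metric

$$d((x,y_1,y_2),(u,v_1,v_2))=\max\{d(x,u),\ \alpha d(y_1,v_1),\ \beta d(y_2,v_2)\}.$$

As in [3, 16], the *epigraphical mapping* is

$$\mathcal E_H^p(x,y_1,y_2)=\begin{cases}T(y_1,y_2)&\text{if }y_1\in T_1(x),\ y_2\in T_2(x,p),\\ \emptyset&\text{otherwise.}\end{cases}$$

Its graph $M_p\subset W\times Z$ is closed. The solution mappings are $\mathbb S_{\mathcal E_H}(z,p)=(\mathcal E_H^p)^{-1}(z)$ and $\mathbb S_H(z,p)=H_p^{-1}(z)$.

**Definition 2.2.** The mapping $\mathcal E_H^p$ is *metrically regular around* $(\bar w,\bar z)\in M_{\bar p}$, *uniformly in $p$, with modulus* $\tau$ if

$$d(w,\mathbb S_{\mathcal E_H}(z,p))\le\tau\, d(z,\mathcal E_H^p(w))\quad\text{for all }(w,z,p)\text{ near }(\bar w,\bar z,\bar p).$$

For $G\subset Z$ and $x,y\in Z$, let $\delta_G(x,y)$ be the infimum of the lengths of curves from $x$ to $y$ that lie in $G$, except possibly at their initial and final times. The triangle inequality holds through intermediate points of $G$.

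**Definition 2.3.** Let $\Omega\subset Z$ be open and $c\ge1$. A set $G\subset\Omega$ is *$c$-connected in $\Omega$* if $\delta_G(x,y)\le c\|x-y\|$ whenever $x\ne y$ and the open segment $(x,y)$ lies in $\Omega$. For $N\subset Z$, put

$$C(N):=\inf\{c\ge1:\ Z\setminus N\text{ is }c\text{-connected in }Z\}.$$

A $c$-connected set is dense in $\Omega$. The quantity $C(N)$ is monotone in $N$, and the infimum is attained when it is finite.

**Lemma 2.4.** *Let $G_0\subset G\subset\Omega$, with $G_0$ dense in $\Omega$. If $\delta_G(x,y)\le c\|x-y\|$ for all $x,y\in G_0$ with $[x,y]\subset\Omega$, then $G$ is $c$-connected in $\Omega$.*

*Proof.* Let $(x,y)\subset\Omega$ and $\varepsilon>0$. Choose points $x_k$, $k\in\mathbb Z$, in order along this segment and tending to its ends. Move each $x_k$ into $G_0$ by less than $2^{-|k|}\varepsilon$, and by so little that the segments between consecutive points stay in $\Omega$. Joining consecutive points by nearly shortest curves in $G$ gives $\delta_G(x,y)\le(c+\varepsilon)(\|x-y\|+6\varepsilon)$. □

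The next lemma uses a standard cone argument; compare [11].

**Lemma 2.5.** *One has $C(N)=1$ in each of the following cases:*

1. *$Z=\mathbb R^n$ and $\mathcal H^{n-1}(N)=0$;*
2. *$\dim Z=\infty$ and $N$ lies in a $\sigma$-compact set;*
3. *$N$ lies in a countable union of closed affine subspaces of codimension at least two.*

*Proof.* For $x\in Z$, the set $\{x+t(z-x):z\in N,\ t\ge1\}$ is Lebesgue null in the first case and meagre in the others. Given $x\ne y$, choose $u$ arbitrarily near their midpoint and outside the two corresponding sets. Then $(x,u]$ and $[u,y)$ miss $N$. □

We use Ekeland's principle [7] in the following form. If $f$ is a real-valued continuous function, bounded below on a complete metric space $(S,\varrho)$, and $s_0\in S$, then some $s\in S$ satisfies

$$f(s)+\varrho(s,s_0)\le f(s_0),\qquad f(s')+\varrho(s',s)>f(s)\quad\text{for all }s'\ne s.\tag{2.1}$$

## 3 Regularity of Epigraphical and Composition Mappings with Exceptional Sets

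We first consider a complete metric space $W$ and a mapping $F:W\rightrightarrows Z$ with closed graph $M$. Fix $K>0$ and put

$$\Delta(w,z)=\inf_{(u,v)\in M}\{d(w,u)+K\|z-v\|\},\qquad \mu(w,z)=\limsup_{z'\to z,\ z'\ne z}\frac{\Delta(w,z')}{\|z'-z\|}\quad((w,z)\in M).$$

The function $\Delta$ is the weighted distance used in graph regularity [10], and it is continuous. Call $\xi=(w,z)\in M$ a *$K$-regular point* if there is $r>0$ such that

$$d(u,F^{-1}(z'))\le K\|z'-v\|\quad\text{for all }(u,v)\in M\cap B(\xi,r),\ z'\in B(z,r).$$

These points form an open subset of $M$.

**Lemma 3.1.** *Let $\zeta:[0,\Lambda]\to Z$ be $1$-Lipschitz, $(w_0,\zeta(0))\in M$ and $k>0$. Suppose that $\operatorname{sr}F(w,\zeta(t))<k$ whenever $t<\Lambda$, $(w,\zeta(t))\in M$ and $d(w,w_0)\le kt$. Then $d(w_0,F^{-1}(\zeta(\Lambda)))\le k\Lambda$.*

*Proof.* The set $\{(w,t):(w,\zeta(t))\in M\}$ is complete for the metric $\max\{d(w,w')/k,|t-t'|\}$. Apply (2.1) to $f(w,t)=-t$, starting from $(w_0,0)$. The resulting point $(w,t)$ satisfies $d(w,w_0)\le kt$.

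If $t<\Lambda$, then for $t'>t$ close to $t$ there is $w'\in F^{-1}(\zeta(t'))$ with $d(w,w')\le k(t'-t)$. This contradicts the second inequality in (2.1). Hence $t=\Lambda$. □

**Lemma 3.2.** *Let $V$ be open in $M$ and $\theta\in(0,1)$. Suppose that each $\xi\in V$ satisfies $\mu(\xi)<\theta K$ or $\operatorname{sr}F(\xi)\le K$. Then every point of $V$ is $K$-regular.*

*Proof.* Put $\varepsilon=K(1-\theta)/2$ and give $M$ the complete metric $\varrho((w,z),(u,v))=\max\{d(w,u),\varepsilon\|z-v\|\}$. Fix $\xi_*\in V$. Take $\xi_0=(w_0,z_0)\in M$ near $\xi_*$, $z'$ near $\pi(\xi_*)$, and $K'\in(K,2K)$.

Apply (2.1) to $f(w,z)=K'\|z-z'\|$, starting from $\xi_0$. We obtain $\xi=(w,z)$ with $\varrho(\xi,\xi_0)\le K'\|z_0-z'\|$. Thus $\xi\in V$ if the neighborhoods are small enough, and they can be chosen independently of $K'$.

Suppose $z\ne z'$. Let $z_t\in[z,z']$ be at a small distance $t>0$ from $z$. If $\mu(\xi)<\theta K$, there is $(u,v)\in M$ with $d(w,u)+Ke<\theta Kt$, where $e=\|v-z_t\|$. Then $t-e>(1-\theta)t$, and

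$$d(w,u)<K(t-e),\qquad \varepsilon\|v-z\|\le2\varepsilon t<K(t-e).$$

If instead $\operatorname{sr}F(\xi)\le K$, take $v=z_t$, $e=0$ and $u\in F^{-1}(v)$ with $d(w,u)<K't$. In both cases,

$$\varrho(\xi,(u,v))<K'(t-e)\le f(\xi)-f(u,v),$$

contrary to (2.1). Therefore $z=z'$ and $d(w_0,F^{-1}(z'))\le K'\|z_0-z'\|$. Let $K'\downarrow K$. □

The next proposition removes the exceptional set.

**Proposition 3.3.** *Let $O$ be open in $M$. Let $\Sigma\subset O$ be an $F_\sigma$ set with empty interior in $M$, and suppose that*

$$C(\pi(\Sigma))\le c<\infty,\qquad \mu<K/c\ \text{ on }O\setminus\Sigma.$$

*If $\xi_0=(w_0,z_0)\in M$, $M\cap B(\xi_0,\rho)\subset O$ and $\max\{K,c\}\|z'-z_0\|<\rho$, then*

$$d(w_0,F^{-1}(z'))\le K\|z'-z_0\|.\tag{3.1}$$

*Proof.* Put $N=\pi(\Sigma)$ and let $R$ be the set of $K$-regular points in $O$. Write $\Sigma=\bigcup_j\Sigma_j$ with $\Sigma_j$ closed. The sets

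$$A_j=\{(w,z)\in M:\ \Delta(w,z+v)\le(1-1/j)K\|v\|\text{ whenever }\|v\|<1/j\}$$

are closed and cover $O\setminus\Sigma$. On $A_j$ we have $\mu<\theta K$ with $\theta=1-1/(2j)$.

*Step 1. On $R$ one has $\operatorname{sr}F\le\mu\le K$.*

Let $(w,z)\in R$ and let $z'$ be close to $z$. Since $\Delta(w,z')\le K\|z'-z\|$, only points $(u,v)$ close to $(w,z)$ matter in the infimum defining $\Delta(w,z')$. For those points, $K$-regularity gives

$$d(w,F^{-1}(z'))\le d(w,u)+K\|z'-v\|.$$

Hence $d(w,F^{-1}(z'))\le\Delta(w,z')$.

*Step 2. The set $R_0=\{\xi\in R:\pi(\xi)\notin N\}$ is dense in $O$.*

By Baire's theorem, every nonempty open subset of $O$ contains a nonempty open set lying in a single $A_j$ or a single $\Sigma_j$. The latter is impossible because $\Sigma$ has empty interior. Lemma 3.2 therefore shows that $R$ is dense in $O$.

The projection $\pi$ maps every neighborhood in $M$ of a point $\xi\in R$ onto a neighborhood of $\pi(\xi)$. Since $R$ is open and $Z\setminus N$ is dense, the assertion follows.

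*Step 3. If $V\subset O$ is open and $V\setminus\Sigma\subset R$, then the conclusion of the proposition holds with $V$ in place of $O$. In particular, $V\subset R$.*

Suppose $M\cap B(\xi_0,\rho)\subset V$ and $0<\max\{K,c\}\|z'-z_0\|<\rho$. Choose $\xi_1=(w_1,z_1)\in R_0$ close to $\xi_0$, and a small $\varepsilon>0$. There is a curve $\zeta:[0,\Lambda]\to Z$ from $z_1$ to $z'$, parametrized by arc length, such that

$$\Lambda\le c\|z'-z_1\|+\varepsilon,\qquad \zeta(t)\notin N\quad(0\le t<\Lambda).$$

Put $k=K/c$. If $\xi_1$ is close enough to $\xi_0$ and $\varepsilon$ is small enough, every $(w,\zeta(t))\in M$ with $d(w,w_1)\le kt$ lies in $B(\xi_0,\rho)$. For $t<\Lambda$, such a point lies in $V\setminus\Sigma$, where Step 1 gives $\operatorname{sr}F\le\mu<k$. By Lemma 3.1,

$$d(w_1,F^{-1}(z'))\le K\|z'-z_1\|+k\varepsilon.$$

Let $\xi_1\to\xi_0$ and $\varepsilon\downarrow0$.

*Step 4. One has $R=O$.*

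Otherwise $O\setminus R$ is a nonempty $G_\delta$ subset of $M$, hence a Baire space. There is then an open set $V\subset O$ such that $V\setminus R$ is nonempty and lies in a single $A_j$ or a single $\Sigma_j$.

In the first case Lemma 3.2 applies, since $\operatorname{sr}F\le K$ on $V\cap R$. In the second case Step 3 applies. Both give $V\subset R$, a contradiction.

Step 3 with $V=O$ now proves (3.1). □

We return to the composite mapping.

**Theorem 3.4.** *In the setting of Section 2, let $\bar\xi=(\bar w,\bar z)=(\bar x,\bar y_1,\bar y_2,\bar z)\in M_{\bar p}$. Let $P_0$ be a neighborhood of $\bar p$, and let $\rho,\tau>0$ and $c\ge1$. For each $p\in P_0$, let $\Sigma_p\subset O_p:=M_p\cap B(\bar\xi,\rho)$ be an $F_\sigma$ set with empty interior in $M_p$ and $C(\pi(\Sigma_p))\le c$.*

*Suppose that each $(x,y_1,y_2,z)\in O_p\setminus\Sigma_p$ admits positive numbers $m,l,\lambda,\gamma$, which may depend on the point and on $p$, such that:*

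(i) $\operatorname{sr}T_1(x,y_1)\le m$;

(ii) $d(y_2,T_2(u,p))\le l\,d(u,x)+o(d(u,x))$ *as* $u\to x$;

(iii) $\operatorname{sr}[T(\cdot,y_2)](y_1,z)\le\lambda$;

(iv) $d(z',T(v_1,v_2'))\le\gamma\, d(v_2,v_2')$ *whenever $z'\in T(v_1,v_2)$ and $(v_1,v_2,v_2',z')$ is sufficiently close to $(y_1,y_2,y_2,z)$;*

(v) $c\big(\lambda\max\{m,\alpha,\beta lm\}+\tau\lambda m\gamma l\big)\le\tau$.

*Put $r=\rho/(2+2\max\{\tau,c\})$. Then the following hold.*

(a) *For $p\in P_0$ and $(w,z)\in B(\bar\xi,r)$,*

$$d(w,\mathbb S_{\mathcal E_H}(z,p))\le\tau\,d\big(z,\mathcal E_H^p(w)\cap B(\bar z,r)\big).\tag{3.2}$$

*If also $d(\bar\xi,M_p)\to0$ as $p\to\bar p$, then $\mathcal E_H^p$ is metrically regular around $\bar\xi$, uniformly in $p$, with modulus $\tau$.*

(b) *For $p\in P_0$, $(x,y_1,y_2,z)\in M_p\cap B(\bar\xi,r)$ and $z'\in B(\bar z,r)$,*

$$d(x,H_p^{-1}(z'))\le\tau\|z'-z\|.$$

*In particular, $H_{\bar p}$ is semiregular at $(\bar x,\bar z)$ with modulus $\tau$.*

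*If the moduli are constant, $\alpha=m$, $\beta=1/l$ and $c\lambda m\gamma l<1$, then (v) holds with $\tau=cm\lambda/(1-c\lambda m\gamma l)$.*

*Proof.* Fix $p\in P_0$ and $K>\tau$, and take $F=\mathcal E_H^p$. Let $\xi=(x,y_1,y_2,z)\in O_p\setminus\Sigma_p$. Choose $m',l',\lambda',\gamma'$ larger than the respective moduli at $\xi$.

Let $t=\|z'-z\|$ be small. Using (iii), (i), (ii) and (iv) in that order, we find $v_1,u,v_2,z''$ with

$$\begin{aligned}z'&\in T(v_1,y_2),& d(v_1,y_1)&\le\lambda't,\\ v_1&\in T_1(u),& d(u,x)&\le m'\lambda't,\\ v_2&\in T_2(u,p),& d(v_2,y_2)&\le l'm'\lambda't,\\ z''&\in T(v_1,v_2),& \|z''-z'\|&\le\gamma'l'm'\lambda't.\end{aligned}\tag{3.3}$$

The point $(u,v_1,v_2,z'')$ belongs to $M_p$. Letting the primed numbers decrease to the moduli gives

$$\mu(\xi)\le a+Kq,\qquad\text{where }a=\lambda\max\{m,\alpha,\beta lm\},\quad q=\lambda m\gamma l.$$

Since $a>0$, condition (v) implies $cq<1$. Hence

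$$c(a+Kq)\le\tau+cq(K-\tau)<K,$$

and Proposition 3.3 applies to $O_p$ and $\Sigma_p$.

Now let $(w,z_0)\in M_p\cap B(\bar\xi,r)$ and $z\in B(\bar z,r)$. Then $M_p\cap B((w,z_0),\rho-r)\subset O_p$, and $2r\max\{K,c\}<\rho-r$ for $K$ close to $\tau$. Apply (3.1) and let $K\downarrow\tau$ to get

$$d(w,\mathbb S_{\mathcal E_H}(z,p))\le\tau\|z-z_0\|.\tag{3.4}$$

This proves (3.2). Projection onto $X$ gives (b).

Finally, suppose $d(\bar\xi,M_p)\to0$. Applying (3.4) at points of $M_p$ approaching $\bar\xi$ shows that

$$d(w,\mathbb S_{\mathcal E_H}(z,p))\to0\quad\text{as }(w,z,p)\to(\bar w,\bar z,\bar p).\tag{3.5}$$

Near $(\bar w,\bar z,\bar p)$, this distance is therefore at most $\tau r/2$, while $\|z-z_0\|\ge r/2$ for every $z_0\notin B(\bar z,r)$. Thus (3.4) holds there for every $z_0\in\mathcal E_H^p(w)$. □

**Remark 3.5.** Theorem 3.6 of [16] is the case $\Sigma_p=\emptyset$, $c=1$, with constant moduli. Its neighborhood hypotheses imply (i)–(iv) at all nearby graph points. Its lower semicontinuity assumptions on $T_2(\bar x,\cdot)$ and $T$ give $d(\bar\xi,M_p)\to0$.

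The incomplete normed targets permitted in [16] are also covered. Under those hypotheses, (3.3) holds with a radius independent of the nearby graph point and of $p$. The resulting bound on $\Delta$ passes by continuity to the closure of $M_p$ in $W\times\widehat Z$, where $\widehat Z$ is the completion. Apply Proposition 3.3 to this closure, whose intersection with $W\times Z$ is $M_p$.

**Example 3.6.** Let all spaces be $\mathbb C$, let $0<\theta<1$, and put

$$T_1(re^{it})=\sqrt r\,e^{2it},\qquad T_2(x,p)=\{p\pm\theta\sqrt{|x|}\},\qquad T(y_1,y_2)=y_1+y_2.$$

The mapping $T_2(\cdot,p)$ is not Lipschitz-like at $x=0$, so [16] does not apply there. For $x\ne0$, conditions (i)–(iv) hold with

$$m=2\sqrt{|x|},\qquad l=\frac{\theta}{2\sqrt{|x|}},\qquad \lambda=\gamma=1.$$

The only exceptional value is $p$. By Lemma 2.5, Theorem 3.4 applies around the origin with $c=\alpha=\beta=1$, $\rho=1/4$ and $\tau=1/(1-\theta)$.

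Over $\mathbb R$, the same formulas give the same moduli, but $H_p(\mathbb R)\subset[p,\infty)$ and semiregularity fails. In that case $C(\{p\})=\infty$.

**Remark 3.7.** The empty interior assumption is needed, as a constant mapping into $\mathbb R^2$ shows. Also, (iv) cannot be weakened to a pointwise condition like (ii). On $\mathbb R$, take $T_1=T_2=\mathrm{id}$ and $T(y_1,y_2)=\{0,y_1-y_2\}$. The pointwise condition holds with every $\gamma>0$, yet $H\equiv\{0\}$.

## 4 Stability of the Solution Mappings

The usual consequences for implicit multifunctions follow as in [16, Section 4].

**Corollary 4.1.** *Assume the hypotheses of Theorem 3.4.*

(a) *Suppose $P$ is a metric space and $d(\xi,M_{p'})\le\theta d(p,p')$ for $\xi\in M_p$ near $\bar\xi$ and $p,p'$ near $\bar p$. Then*

$$d(w,\mathbb S_{\mathcal E_H}(z',p'))\le\tau\|z-z'\|+(1+\tau)\theta d(p,p')$$

*for $(z,p),(z',p')$ near $(\bar z,\bar p)$ and $w\in\mathbb S_{\mathcal E_H}(z,p)$ near $\bar w$.*

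(b) *Suppose $d(\bar\xi,M_p)\to0$ as $p\to\bar p$. Suppose also that the composition is locally stable in the sense of [5]: for each $\varepsilon>0$, every $z\in H_p(x)$ with $(x,z,p)$ sufficiently near $(\bar x,\bar z,\bar p)$ comes from a point $(x,y_1,y_2,z)\in M_p\cap B(\bar\xi,\varepsilon)$. Then*

$$d(x,\mathbb S_H(z,p))\le\tau\, d(z,H_p(x))\quad\text{near }(\bar x,\bar z,\bar p).$$

*Proof.* For (a), choose a point of $M_{p'}$ within $\theta d(p,p')+\varepsilon$ of $(w,z)$. Apply (3.4) there and let $\varepsilon\downarrow0$.

For (b), local stability and Theorem 3.4(b) give $\eta>0$ such that, near the reference point,

$$d(x,\mathbb S_H(z,p))\le\tau\|z-z_0\|\quad\text{for all }z_0\in H_p(x)\cap B(\bar z,\eta).$$

On a smaller neighborhood, (3.5) bounds the left side by $\tau\eta/2$, and $\|z-z_0\|\ge\eta/2$ for all remaining $z_0\in H_p(x)$. □

## 5 Optimality of the Modulus and of the Assumptions

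In this section there is no parameter. We fix constant moduli $m,l,\lambda,\gamma>0$, take $\alpha=m$ and $\beta=1/l$, and assume

$$a:=m\lambda,\qquad q:=\lambda m\gamma l<1,\qquad L_0:=\frac a{1-q}.$$

Let $\varphi$ be defined near $z\in Z$ and finite at $z$. Call $z$ *good for $\varphi$* if every sufficiently small $v$ admits $v'$ such that

$$\|v'-v\|\le q\|v\|,\qquad \varphi(z+v')\le\varphi(z)+a\|v\|.\tag{5.1}$$

If $\varphi$ is $L_0$-Lipschitz near $z$, then $z$ is good: take $v'=(1-q)v$.

**Lemma 5.1.** *Let $\varphi:\Omega\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous on an open set $\Omega\subset Z$. Let $X$ be the closure of its epigraph in $Z\times\mathbb R$, with metric*

$$d((z,s),(z',s'))=\max\{|s-s'|,\tfrac a2\|z-z'\|\}.$$

*There are data as in Section 2 with $H(z,s)=z$ and $\operatorname{gph}\mathcal E_H=\{(x,x,x,H(x)):x\in X\}$, such that (i)–(iv) hold wherever $H(x)\in\Omega$ is good for $\varphi$.*

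*Proof.* Put $h(z,s)=z$, $Y_1=(X,d/m)$ and $Y_2=(X,ld)$. Let $T_1,T_2$ be the identity maps, and set

$$T(y_1,y_2)=\{z:\ \|z-h(y_1)\|\le\gamma l\,d(y_1,y_2)\}.$$

The graphs are closed, $H=h$, and (i), (ii), (iv) hold everywhere.

Let $x=(z,s)\in X$ with $z$ good. For small $v$, take $v'$ from (5.1) and put $x'=(z+v',s+a\|v\|)\in X$. Then $d(x,x')=a\|v\|$. Since $\gamma la=q$, we have $z+v\in T(x',x)$. The distance from $x$ to $x'$ in $Y_1$ is $\lambda\|v\|$, which proves (iii). □

### 5.1 The threshold and the modulus

Let $Z=\mathbb R^2$ with the Euclidean norm. We construct steep functions whose good points contain a $c$-connected $G_\delta$ set.

An *error function* is a positive continuous function. We use the standard smoothing fact that, for $L'>L$, a locally $L$-Lipschitz function on an open set can be approximated within any error function by a smooth function with gradient of norm less than $L'$. It follows by mollification and a locally finite partition of unity.

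**Lemma 5.2.** *Let $b>1$, and let $\psi$ be smooth on an open set $\Omega$ with $|\nabla\psi|<bL_1$. Then $\psi$ can be approximated, within any error function, by a continuous function that is locally $L_1$-Lipschitz on an open set $U$ which is $b$-connected in $\Omega$.*

*Proof.* We first describe a gluing operation. Let $f$ be smooth on $\Omega$. Let $f_1$ be smooth near a compact set $\Gamma\subset\Omega$, with $f_1=f$ on $\Gamma$. Choose a smooth cutoff $0\le\chi\le1$, compactly supported in the domain of $f_1$ and equal to $1$ near $\Gamma$. Choose a smooth $\sigma:\mathbb R\to\mathbb R$ with $\sigma(t)=t$ near $0$, $0\le\sigma'\le1$ and $|\sigma|\le\eta$. The function

$$\tilde f=f+\chi\cdot\sigma\circ(f_1-f)\tag{5.2}$$

equals $f_1$ near $\Gamma$ and satisfies $|\tilde f-f|\le\eta$. On the support of $\chi$, its gradient is within $\eta|\nabla\chi|$ of a convex combination of $\nabla f$ and $\nabla f_1$.

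Now suppose that $|\nabla f|<bL_1$ on $\Omega$ and $|\nabla f|<L_1$ on a compact set $Q$. Let $[x,y]\subset\Omega$ with $x\ne y$.

Given $g\in\mathbb R^2$, every vector $v$ has a decomposition

$$v=v_1+v_2,\qquad |v_1|+|v_2|\le b|v|,\qquad |\langle g,v_i\rangle|\le|g||v_i|/b.$$

If $|\langle g,v\rangle|\le|g||v|/b$, take $v_2=0$. Otherwise, after changing the sign of $g$ if needed, $v$ is a nonnegative combination of the two unit vectors $e_\pm$ with $\langle g,e_\pm\rangle=|g|/b$. The coefficients sum to $b\langle g,v\rangle/|g|\le b|v|$.

Apply this decomposition to the pieces of a fine subdivision of $[x,y]$, taking for $g$ the gradient at the start of each piece. Then erase loops. By uniform continuity of $\nabla f$ near $[x,y]$, we obtain a simple polygonal arc $\Gamma\subset\Omega$ from $x$ to $y$, of length at most $b|x-y|$, along whose closed sides the derivative of $f$ has absolute value less than $L_1$.

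Use (5.2) at the vertices of $\Gamma$, with $f_1$ locally constant. For small $\eta$, this preserves all the strict bounds above and makes $f$ constant near each vertex.

Next define $f_1$ near each side by composing the modified $f$ with orthogonal projection onto the line of that side. These definitions agree near the vertices. On a thin neighborhood of $\Gamma$ they give a smooth function with $|\nabla f_1|<L_1$. A second use of (5.2) yields an arbitrarily small, compactly supported modification of $f$ whose gradient has norm less than $bL_1$ on $\Omega$ and less than $L_1$ on a compact neighborhood of $Q\cup\Gamma$.

Enumerate the pairs of distinct rational points whose segments lie in $\Omega$. Starting with $f=\psi$ and $Q_0=\emptyset$, perform this construction for each pair in turn. Let $Q_n$ be the compact neighborhood obtained at step $n$, and keep the $n$th modification below $2^{-n}$ times the error function. The limit is continuous, and it is locally $L_1$-Lipschitz on $U=\bigcup_n\operatorname{int}Q_n$. Lemma 2.4 shows that $U$ is $b$-connected in $\Omega$. □

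The next lemma provides shortcuts. They prevent the connectivity constants from multiplying when the construction is repeated inside $U$.

**Lemma 5.3.** *Let $1<b<c$, and let $U$ be open and $b$-connected in $\Omega$. There is a family of pairwise disjoint compact segments in $U$, locally finite in $U$, whose union $\Gamma$ has the following property: if $G'$ is $c$-connected in $U\setminus\Gamma$, then $G=G'\cup\Gamma$ is $c$-connected in $\Omega$.*

*Proof.* Put $\omega(x)=\min\{1,d(x,\mathbb R^2\setminus U)\}$. Choose $0<\eta<1/100$ with $(1+50c\eta)b\le c$. Take a set $V\subset U$, locally finite in $U$, such that $d(x,V)<\eta\omega(x)$ for all $x\in U$ and no three points of $V$ are collinear. A small perturbation of a sufficiently fine locally finite net has these properties.

Join distinct $u,u'\in V$ whenever $|u-u'|\le\omega(u)/2$. The resulting segments lie in $U$ and form a locally finite family there. Each meets finitely many others, in at most one point each. From every segment delete finitely many relatively open intervals that cover these intersection points and have total length at most $\eta/c$ times the length of the segment. The remaining nondegenerate segments form our family.

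Let $G'$ and $G$ be as in the statement. The set $G$ is dense in $\Omega$. A compact segment in $U$ can be divided at finitely many points of $\Gamma$ into pieces that either lie in $\Gamma$ or have their relative interiors in $U\setminus\Gamma$. Thus

$$\delta_G(x,y)\le c|x-y|\quad\text{if }[x,y]\subset U.\tag{5.3}$$

We claim that, for $x\in U$,

$$\delta_G(x,y)\le|x-y|+5c\eta\,\omega(x)\quad\text{if }|x-y|\le t:=\omega(x)/4.\tag{5.4}$$

Choose $u,u'\in V$ with $|u-x|<4\eta t$ and $|u'-y|<5\eta t$. If $u=u'$, then (5.3) gives (5.4). Otherwise $|u-u'|\le(1+9\eta)t\le\omega(u)/2$, so $u$ and $u'$ were joined. Follow the retained parts of $[u,u']$, and use (5.3) for the gaps and for the connections to $x$ and $y$. This gives

$$\delta_G(x,y)\le9c\eta t+(1+\eta)(|x-y|+9\eta t)\le|x-y|+20c\eta t,$$

which is (5.4).

Let $x,y\in G$ with $[x,y]\subset\Omega$. If $|x-y|\le\omega(x)/4$, use (5.3). Otherwise take a curve in $U$ from $x$ to $y$, of finite length $\Lambda$. Cut it into consecutive arcs starting at $x_0=x,x_1,\dots,x_n$, of lengths $\omega(x_i)/5$, except that the last may be shorter. Then

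$$\sum_{i<n}\omega(x_i)\le5\Lambda,\qquad \omega(x_n)\le\omega(x)+\Lambda\le5\Lambda.$$

Move the intermediate points arbitrarily slightly into $G$ and sum (5.4). We get $\delta_G(x,y)\le(1+50c\eta)\Lambda$. Taking the infimum over the curves gives $\delta_G(x,y)\le c|x-y|$. Lemma 2.4 completes the proof. □

Fix $c\ge1$. Put $\tau_*=ca/(1-cq)$ if $cq<1$, and $\tau_*=\infty$ otherwise.

Call $L>0$ *attainable* if every locally $L$-Lipschitz function on every open $\Omega\subset\mathbb R^2$ can be approximated, within any error function, by a continuous function whose good points contain a $G_\delta$ set that is $c$-connected in $\Omega$.

**Proposition 5.4.** *Every positive number less than $\tau_*$ is attainable.*

*Proof.* The number $L_0$ is attainable, with no modification of the function. A positive number smaller than an attainable one is also attainable. This settles $c=1$.

Let $c>1$, and let $L\ge L_0$ be attainable. We show that every $K<c(a+qL)$ is attainable. Choose $b\in(1,c)$ and $L_1,L_2$ with

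$$K<bL_1,\qquad L_1<L_2<a+qL\le L.$$

Let $\psi$ be locally $K$-Lipschitz on $\Omega$. Smoothing and Lemma 5.2 give a continuous approximation $\psi_1$ that is locally $L_1$-Lipschitz on an open set $U$, which is $b$-connected in $\Omega$. On $U$, approximate $\psi_1$ by a smooth $\psi_2$ with $|\nabla\psi_2|<L_2$. Take $\Gamma$ from Lemma 5.3.

*Raising a ridge over each segment.* For the segments $S$ of the family, choose pairwise disjoint neighborhoods $V_S=\{z:d(z,S)\le r_S\}\subset U$, locally finite in $U$. For small $\eta_S\in(0,(L-L_2)r_S)$, put

$$f_S(z)=\max_{y\in S}\{\psi_2(y)+\eta_S-L|z-y|\}.$$

This function is $L$-Lipschitz. Since $\psi_2$ is $L_2$-Lipschitz on the convex set $V_S$,

$$f_S\le\psi_2+\eta_S-(L-L_2)d(\cdot,S)\ \text{ on }V_S,\qquad f_S=\psi_2+\eta_S\ \text{ on }S.$$

Define $\psi_3=\max\{\psi_2,f_S\}$ on each $V_S$, and $\psi_3=\psi_2$ elsewhere in $U$. Then $\psi_3$ is locally $L$-Lipschitz, equals $f_S$ near $S$, and differs from $\psi_2$ by at most $\eta_S$ on $V_S$.

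*Filling the complement.* Apply attainability of $L$ to $\psi_3$ on $U\setminus\Gamma$. We obtain a continuous $\varphi$ with $|\varphi-\psi_3|\le d(\cdot,\Gamma)^2$, and a $G_\delta$ set $G'$ of good points that is $c$-connected in $U\setminus\Gamma$. Put $\varphi=\psi_3$ on $\Gamma$ and $\varphi=\psi_1$ on $\Omega\setminus U$.

Choose all the errors so that their sum is below the prescribed error function and $|\varphi-\psi_1|\le\min\{1,d(\cdot,\mathbb R^2\setminus U)\}$ on $U$. Then $\varphi$ is continuous on $\Omega$. The set $G'\cup\Gamma$ is $G_\delta$, and it is $c$-connected in $\Omega$ by Lemma 5.3.

*Every point of $\Gamma$ is good.* Let $z\in S$, and let $e$ be a unit direction of $S$. Put

$$\kappa=\langle\nabla\psi_2(z),e\rangle,\qquad g_\pm=\kappa e\pm\sqrt{L^2-\kappa^2}\,e^\perp,$$

so that $|g_\pm|=L$. Suppose $z+se$ realizes the maximum defining $f_S(z+u)$. Comparison with the choice $y=z$ gives $(L-L_2)|s|\le2L|u|$. Hence, as $u\to0$, for either sign,

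$$\begin{aligned}\varphi(z+u)-\varphi(z)&=\kappa s-L|u-se|+o(|u|)\\&\le\kappa s+\langle g_\pm,u-se\rangle+o(|u|)=\langle g_\pm,u\rangle+o(|u|).\end{aligned}$$

Given $v$, choose $g\in\{g_+,g_-\}$ with $\langle g,v\rangle\le L_2|v|$, and put $v'=v-q|v|g/L$. Then $|v'-v|=q|v|$ and, for small $v$,

$$\varphi(z+v')-\varphi(z)\le(L_2-qL+o(1))|v|\le a|v|.$$

Thus $z$ is good, and $K$ is attainable.

Let $L_*$ be the supremum of the attainable numbers. If $L_*$ is finite, what we have proved gives $L_*\ge c(a+qL_*)$. This forces $cq<1$ and $L_*\ge\tau_*$. □

**Theorem 5.5.** *Let $m,l,\lambda,\gamma>0$, $q=\lambda m\gamma l<1$ and $c\ge1$. There are data with $Z=\mathbb R^2$ that satisfy (i)–(iv) outside an $F_\sigma$ set $\Sigma$, where $\Sigma$ has empty interior in $\operatorname{gph}\mathcal E_H$ and $C(\pi(\Sigma))\le c$, and there is $(\bar x,\bar z)\in\operatorname{gph}H$, such that:*

(a) *if $cq<1$, then $\operatorname{sr}H(\bar x,\bar z)=cm\lambda/(1-cq)$;*

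(b) *if $cq\ge1$, then $H$ maps some neighborhood of $\bar x$ onto a set that is not a neighborhood of $\bar z$.*

*Proof.* Put $t_3=1$ and $t_{n+1}=t_n/(4n)$. For $n\ge3$, let $z_n=(t_n,0)$ and $D_n=B(z_n,(1-1/n)t_n)$. These discs lie in the right half-plane, have disjoint closures, and accumulate only at $0$.

Set $K_n=(1-1/n)\tau_*$ in case (a), and $K_n=1/t_n$ in case (b). Apply Proposition 5.4 on $D_n$ to

$$z\longmapsto K_n\max\{0,(1-2/n)t_n-|z-z_n|\},$$

with error function $d(\cdot,\partial D_n)^2$. This defines $\varphi$ on $D_n$, together with a $G_\delta$ set $G_n$ of good points that is $c$-connected in $D_n$.

Put $\varphi=0$ outside the discs. Then $\varphi$ is continuous away from $0$. It is lower semicontinuous at $0$ because $\varphi(z)\ge-|z|^2$. Every point $z$ of

$$G_0=\mathbb R^2\setminus\Big(\{0\}\cup\bigcup_nD_n\Big)$$

is good, since $\varphi(z+v)=O(|v|^2)$ there. Let $G=G_0\cup\bigcup_{n\ge3}G_n$. Its complement $N=\{0\}\cup\bigcup_n(D_n\setminus G_n)$ is $F_\sigma$.

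A compact segment missing $0$ meets only finitely many discs. Dividing it at their boundary circles gives $\delta_G(x,y)\le c|x-y|$ for its endpoints. A segment through $0$ with endpoints in $G$ can be approximated by two segments that miss $0$ and meet at a point of $G$. By Lemma 2.4, $C(N)\le c$.

Apply Lemma 5.1, and let $\Sigma$ consist of the graph points with value in $N$. This set is $F_\sigma$. Its complement is dense in the graph: over $z\ne0$, use continuity of $\varphi$ and density of $G$; over $0$, approach along the negative horizontal axis.

For $\bar z=0$ and $\bar x=(0,0)\in\mathbb R^2\times\mathbb R$, we have

$$d(\bar x,H^{-1}(z_n))\ge\varphi(z_n)\ge K_n(1-2/n)t_n-t_n^2.$$

In case (a), division by $|z_n|=t_n$ gives $\operatorname{sr}H(\bar x,\bar z)\ge\tau_*$. Theorem 3.4 gives the reverse inequality. In case (b), the right side tends to $1$, so $H(B(\bar x,1/2))$ omits $z_n$ for all large $n$. □

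For $c=1$, failure at the threshold $q=1$ is already shown by the sum of the identity and its negative.

### 5.2 Exceptional sets that preserve the classical modulus

**Theorem 5.6.** *Let $N$ be an $F_\sigma$ subset of a Banach space $Z$, and fix positive moduli with $q=\lambda m\gamma l<1$. The following are equivalent.*

(a) $C(N)=1$.

(b) *Whenever data as in Section 2 satisfy (i)–(iv) with these moduli outside an $F_\sigma$ set $\Sigma$ that has empty interior in $\operatorname{gph}\mathcal E_H$ and satisfies $\pi(\Sigma)\subset N$, one has $\operatorname{sr}H\le m\lambda/(1-q)$ on $\operatorname{gph}H$.*

*Proof.* Theorem 3.4 gives (a)⇒(b).

Assume (b). Let $N_0\subset N$ be closed, with $U=Z\setminus N_0\ne\emptyset$. Fix $z_0\in U$ and define $\varphi=L_0\delta_U(z_0,\cdot)$ on $U$. This function is locally $L_0$-Lipschitz on the component containing $z_0$, and it is $+\infty$ on the other components.

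In the data of Lemma 5.1, the graph points with value in $N_0$ form a closed set with empty interior. All other graph points satisfy (i)–(iv). Hence $\operatorname{sr}H\le L_0$ everywhere. Lemma 3.1, applied along segments with $k\downarrow L_0$, gives

$$d((z_0,0),H^{-1}(z))\le L_0\|z-z_0\|\quad\text{for all }z\in Z.$$

Since $H(X)\subset\overline U$, the set $U$ is dense. For $z\in U$, the left side is at least $\varphi(z)$, so $\delta_U(z_0,z)\le\|z-z_0\|$. As $z_0\in U$ was arbitrary, Lemma 2.4 gives $C(N_0)=1$.

It follows that $N$ contains no ball and is a union of closed sets $N_j$ with $C(N_j)=1$. Take distinct $x,y\notin N$ and $b>1$. Consider the space of $b\|x-y\|$-Lipschitz curves $[0,1]\to Z$ from $x$ to $y$. It is complete in the uniform metric.

The curves missing $N_j$ form an open subset of this space. They are also dense. Indeed, a small convex combination with the linearly parametrized segment makes the Lipschitz constant strictly less than $b\|x-y\|$. Then take a fine partition, move its nodes slightly off $N_j$, and join them at constant speed by nearly shortest curves missing $N_j$.

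By Baire's theorem, some curve in the space misses every $N_j$. Since $b>1$ was arbitrary, Lemma 2.4 gives $C(N)=1$. □

**Proposition 5.7.** *Theorem 3.4 is false if $F_\sigma$ is replaced by $G_\delta$. This is so for any fixed positive moduli with $q<1$, even when $Z=\mathbb R^2$ and the exceptional values have Hausdorff dimension zero.*

*Proof.* Choose a countable compact set $S\ni0$ with $d(v,S)=o(|v|)$ as $v\to0$. For instance, take $0$ together with increasingly fine finite nets of the dyadic annuli in the unit disc.

Start with $A_0=\{0\}$ and $V_0=B(0,1)$. Given a countable compact set $A_{k-1}$ in an open set $V_{k-1}$, cover it by finitely many open discs, with closures in $V_{k-1}$, whose radii satisfy $\sum r_i^{1/k}<1/k$. Let $V_k$ be their union. Choose a finite $1/k$-net $D_k\subset A_{k-1}$, and then $\varepsilon_k>0$ so small that

$$A_k:=A_{k-1}\cup(D_k+\varepsilon_kS)\subset V_k.$$

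The compact set $A=\overline{\bigcup_kA_k}$ lies in every $\overline{V_k}$, so it has Hausdorff dimension zero. The countable set $D=\bigcup_kD_k$ is dense in $A$. For $z\in D$ we have $d(z+v,A)=o(|v|)$. Hence every point of $D$ is good for the function equal to $0$ on $A$ and $+\infty$ elsewhere.

Apply Lemma 5.1 to this function. The graph points with value in $A\setminus D$ form a $G_\delta$ set with empty interior, and $C(A\setminus D)=1$ by Lemma 2.5. Conditions (i)–(iv) hold at all other graph points. However, $H(X)=A$ has empty interior, so $H$ is nowhere semiregular. □

## 6 Conclusions

The composition theorem of Tron and Han extends to data whose hypotheses fail on an $F_\sigma$ subset of the graph with empty interior, provided that the exceptional values can be avoided with a length factor $c$. For constant moduli, the sharp condition is $c\lambda m\gamma l<1$, and the sharp modulus is $cm\lambda/(1-c\lambda m\gamma l)$. Among $F_\sigma$ sets of values, exactly those with $C(N)=1$ always preserve the classical modulus. Proposition 5.7 shows that a bound on Hausdorff dimension cannot replace the $F_\sigma$ assumption.

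## References

[1] R. Cibulka, On almost regular mappings, arXiv:2307.07274.

[2] R. Cibulka, M. Fabian and A.Y. Kruger, On semiregularity of mappings, *J. Math. Anal. Appl.* 473 (2019) 811–836.

[3] M. Durea, V.N. Huynh, H.T. Nguyen and R. Strugariu, Metric regularity of composition set-valued mappings: metric setting and coderivative conditions, *J. Math. Anal. Appl.* 412 (2014) 41–62.

[4] M. Durea and R. Strugariu, Chain rules for linear openness in general Banach spaces, *SIAM J. Optim.* 22 (2012) 899–913.

[5] M. Durea and R. Strugariu, Chain rules for linear openness in metric spaces. Applications to parametric variational systems, *Math. Program.* 143 (2014) 147–176.

[6] M. Durea, N.H. Tron and M. Théra, Nonlinear and orbital directional regularities for set-valued mappings and applications to fixed points, arXiv:2608.06858.

[7] I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* 47 (1974) 324–353.

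[8] M. Fabian and D. Preiss, A generalization of the interior mapping theorem of Clarke and Pourciau, *Comment. Math. Univ. Carolin.* 28 (1987) 311–324.

[9] A.D. Ioffe, Metric regularity and subdifferential calculus, *Russian Math. Surveys* 55 (2000) 501–558.

[10] A.D. Ioffe, *Variational Analysis of Regular Mappings: Theory and Applications*, Springer, 2017.

[11] S. Kalmykov, L.V. Kovalev and T. Rajala, Removable sets for intrinsic metric and for holomorphic functions, *J. Anal. Math.* 139 (2019) 751–772.

[12] G. Leobacher and A. Steinicke, Exception sets of intrinsic and piecewise Lipschitz functions, arXiv:2105.12004.

[13] L. Li, Open and surjective mapping theorems for differentiable maps with critical points, *Real Anal. Exchange* 46 (2021) 107–120.

[14] H.V. Ngai, N.H. Tron and M. Théra, Metric regularity of the sum of multifunctions and applications, *J. Optim. Theory Appl.* 160 (2014) 355–390.

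[15] S. Saks, *Theory of the Integral*, second edition, Monografie Matematyczne 7, Warsaw, 1937.

[16] N.H. Tron and D.N. Han, Stability of generalized equations governed by composite multifunctions, *Pac. J. Optim.* 16 (2020) 641–662.
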